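# The Exact Separation Threshold for Group Identification and Variable Selection with Correlated Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract**

A regression procedure has the oracle property for grouping if it finds which coefficients vanish and which share a magnitude, and then estimates them as well as if this structure had been known. Sharma, Bondell and Zhang proved this property for their adaptive PACS estimator with a fixed number of predictors. We let the number of predictors grow and determine, with the exact constant, how far apart the distinct magnitudes must be. The threshold is an explicit function of the design and the sparsity. It holds for every well-conditioned design, also in the presence of a few arbitrarily strong factors, for sparse and dense coefficients and for groups of any size. Above the threshold, PACS with weights computed in polynomial time equals the oracle estimator with probability tending to one. The weights use no knowledge of the noise level, the sparsity, the separation or the number of groups. Below the threshold, every procedure fails with worst-case probability tending to one.

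KEY WORDS: Correlation; Exact recovery; Group identification; Minimax threshold; Oracle properties; Variable selection.

## 1 Introduction

A regression model with many predictors is easier to estimate and to interpret when its coefficients vanish or repeat. Whether this structure can be found depends on how far apart the distinct coefficients are and on how the predictors are correlated. This paper describes that dependence exactly.

Consider the model

$$\mathbf y=X\beta+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n),$$

where the $p$ columns of $X$ have unit norm. For columns of norm $\sqrt n$, all separations below should be divided by $\sqrt n$. The *structure* $\mathcal A$ of $\beta$ records which of the numbers $\beta_j$, $\beta_k-\beta_j$ and $\beta_k+\beta_j$ are nonzero. Deleting the null predictors and adding, with signs, the columns whose coefficients share a magnitude gives the oracle model $\mathbf y=X_o\beta^*+\epsilon$. Here $\beta^*=A^*\beta$, and $A^*$ takes the signed average over each group. Let $\hat\beta^o\in\mathbb R^p$ be the least squares fit subject to the true zeros and ties.

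We write $s(\beta)$ for the number of nonzero coefficients, with $s(0)=1$, and $K(\beta)$ for the number of distinct nonzero magnitudes. The smallest distance between distinct elements of $\{0,|\beta_1|,\dots,|\beta_p|\}$ is $\operatorname{gap}(\beta)$, with $\operatorname{gap}(0)=\infty$.

Sharma, Bondell and Zhang (2013) introduced pairwise absolute clustering and sparsity (PACS), which extends the OSCAR of Bondell and Reich (2008). Their main theorem states that adaptive PACS identifies $\mathcal A$ consistently and has the limiting distribution of $\hat\beta^o$. Both $p$ and $\beta$ are fixed there, so the gap is of order $\sqrt n$ in our scaling.

Later work allows the dimension to grow. Zhu, Shen and Pan (2013), building on Shen and Huang (2010), reconstruct the oracle estimator with a nonconvex penalty. The CARDS method of Ke, Fan and Wu (2015) starts from a preliminary ordering of the coefficients, and its basic guarantee asks for a gap of order $\sigma\sqrt{g\log p}$, where $g$ is the largest group size. Wang et al. (2022) give a condition for recovery by mixed integer programming that is necessary up to a universal constant. Stokell, Shah and Tibshirani (2021) and Behdin et al. (2026) treat categorical predictors. These results do not give the constant at which group identification becomes possible.

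Sharp constants are known in neighboring problems. Butucea et al. (2018) find the threshold for selection alone under orthogonal design. Jin, Zhang and Zhang (2014) obtain optimal phase diagrams for selection with sparse Gram matrices and rare, randomly placed signals. Papailiopoulos (2026) reaches the maximum likelihood threshold in polynomial time when the coefficients are known to be $\pm1$ and the design has independent Gaussian entries. In our problem the design is fixed and correlated, the values are unknown, and the coefficients may be dense and arranged in the least favorable way.

We find the exact threshold for this problem and show that PACS attains it with suitable weights. The main difficulty is that a predictor can be weakly correlated with a great many others, so that wrongly assigned coefficients can sustain one another. We show that clipping the residuals makes such errors contract geometrically.

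Section 2 defines the threshold and constructs the weights. Section 3 states the oracle property and its converse. Section 4 extends both to Gaussian designs with more predictors than observations. Section 5 evaluates the threshold in examples, and Section 6 discusses limitations. Proofs are in the Appendix.

## 2 PACS with Locally Decoded Weights

### 2.1 Methodology

The PACS estimate $\hat\beta$ minimizes

$$\|\mathbf y-Xb\|^2+\lambda\Big\{\sum_jw_j|b_j|+\sum_{j<k}w_{jk(-)}|b_k-b_j|+\sum_{j<k}w_{jk(+)}|b_k+b_j|\Big\}.\tag{1}$$

Its structure is denoted by $\mathcal A_n$. Until Section 4 we assume, for a fixed $\kappa\ge1$:

(A) The smallest eigenvalue of $G=X^TX$ is at least $1/\kappa$.

Let $r$ be the number of eigenvalues of $G$ that exceed $\kappa$, and let $H$ be obtained from $G$ by lowering these eigenvalues to $\kappa$. Thus $H=G$ when the spectrum lies in $[1/\kappa,\kappa]$. In all cases $H\preceq G$ and

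$$\kappa^{-1}I\preceq H\preceq\kappa I,\qquad H_{jj}\le1,\qquad \sum_kH_{jk}^2\le\kappa.\tag{2}$$

Write $\|d\|_H=(d^THd)^{1/2}$ and $\ell(N)=\sqrt{2\log N}$.

### 2.2 Choosing the Weights

Let $z$ be the ordinary least squares (OLS) estimate and let $\hat\sigma^2=\|\mathbf y-Xz\|^2/(n-p)$. Section 2.4 turns $(z,\hat\sigma,H)$ into an initial estimate $\tilde\beta$. We use

$$w_j=1\{|\tilde\beta_j|<\hat\sigma\ell(p)/2\},\qquad w_{jk(\pm)}=1\{|\tilde\beta_k\pm\tilde\beta_j|<\hat\sigma\ell(p)/2\}.\tag{3}$$

Indicator weights also arise from the truncated penalty of Shen and Huang (2010). The new work lies in $\tilde\beta$, which must be accurate in every coordinate even when the OLS estimates of different groups overlap.

### 2.3 Geometric Interpretation of the Threshold

Define two sets of perturbations,

$$\mathcal D=\{d\ne0:\ |d_j|\ge1\text{ whenever }d_j\neq0\},\qquad \mathcal D^\circ=\{d\ne0:\operatorname{gap}(d)\ge1\}\subset\mathcal D.$$

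For $1\le N\le p$, let $\delta_N$ be the smallest radius for which the ellipsoid $\{\|d\|_H\le\delta_N\}$ contains $N$ members of $\mathcal D$ with disjoint supports. Define $\delta_N^\circ$ in the same way from $\mathcal D^\circ$. The threshold is

$$\Delta^*(s)=\sigma\max_{1\le N\le p}\ \max\left\{\frac{\ell(N)+\ell(N\wedge s)}{\delta_N^\circ},\ \frac{2\ell(N\wedge s)}{\delta_N}\right\}.\tag{4}$$

The first term concerns a pattern of coefficients that could sit at any of $N$ otherwise empty sites. Such a pattern must itself be separated. The second term concerns a change in coefficients that are already nonzero. More changes are then possible, but at no more than $s$ sites. By (2), $\kappa^{-1/2}\le\delta_N\le\delta_N^\circ\le1$, so

$$\sigma\ell(p)\le\Delta^*(s)\le2\sqrt\kappa\,\sigma\ell(p).$$

### 2.4 Computation and Implementation

The algorithm follows a rough estimate by local corrections, a plan familiar from community recovery (Abbe, Bandeira and Hall, 2016). From Jin, Zhang and Zhang (2014) we take the graph of strong correlations, chi-squared statistics on its small connected sets, and quadratic minima over $\mathcal D$. The clipping function and the location estimate are those of Huber (1964).

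Fix a tolerance $\alpha\in(0,1)$ and define the constants

$$L=\lceil18\kappa\rceil,\quad R=5\sqrt\kappa,\quad \omega=\frac{\alpha}{10\sqrt\kappa},\quad \theta=\frac{\omega}{\sqrt\kappa L^2R^2},\quad D=\Big(1+\frac{\kappa}{\theta^2}\Big)^{2L},$$

$$\eta=\frac{\theta}{9\kappa\sqrt D},\qquad \theta_1=\frac{\eta^2}{6\kappa},\qquad \nu=\frac{\theta\theta_1}{2\kappa},\qquad \gamma=\frac{\nu^2}{8\kappa}.$$

Within the algorithm, coefficients are measured in units in which $\hat\sigma\ell(p)=1$. Let $\psi(t)=\max\{-\eta,\min(t,\eta)\}$ and $\phi(t)=t-\psi(t)$, both acting coordinatewise on vectors. Write $H=H^++H^-$, where $H^+$ keeps the entries larger than $\theta_1$ in magnitude.

Join $j\ne k$ by an edge if $|H_{jk}|>\theta$. The ball $V_j$ of radius $2L$ about $j$ has at most $D$ elements. Let $\mathcal S$ be the family of connected sets with at most $2L$ elements. For $S\in\mathcal S$, put

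$$\chi_S(h)=(h_S^TH_{SS}^{-1}h_S)^{1/2}.$$

Let $\delta(S)$ and $\delta^\circ(S)$ be the minima of $\|d\|_H$ over the members of $\mathcal D$ and $\mathcal D^\circ$ with support $S$. Sort $\mathcal S$ increasingly by $\delta$ and again by $\delta^\circ$, breaking ties arbitrarily, and let $N(S)$ be the smaller of the two ranks of $S$. For $m\ge1$, set

$$t_S(m)=\frac{\ell(N(S)\wedge m)}{\ell(p)},\qquad \Delta_m=\Big(1+\frac\alpha2\Big)\max_{S\in\mathcal S}\max\left\{1,\ \frac{t_S(\infty)+t_S(m)}{\delta^\circ(S)},\ \frac{2t_S(m)}{\delta(S)}\right\}.\tag{5}$$

#### 2.4.1 Algorithm

The subroutine $\mathrm{Decode}(\Lambda,m)$ takes a finite set of levels $\Lambda\ni0$ and a sparsity bound $m$. Let $\Lambda_j=\Lambda\cup\{z_j\}$ if $\operatorname{dist}(z_j,\Lambda)\ge\Delta_m$, and $\Lambda_j=\Lambda$ otherwise. Let $x^0_j$ be a point of $\Lambda_j$ nearest to $z_j$.

A *candidate at $j$* is a vector $v\in\prod_{k\in V_j}\Lambda_k$ with two properties. It differs from $x^0_{V_j}$ in at most $L$ coordinates, by at most $R$ in each. It also lies within $2\nu$, in maximum norm, of some vector with gap at least $\Delta_m$.

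Starting from $x=x^0$, the subroutine makes $\lceil2\log_2p\rceil$ sweeps of the following form and returns $x$.

1. For each $j$, let $I_j=\{k:|x_k-x_j|\le4\nu\}$. Let $b_j$ minimize $\sum_{k\in I_j}\int_0^{z_k-t}\psi$ over $|t-x_j|\le3\nu$.
2. Compute $h=H^+\phi(z-x^0)+H\psi(z-b)$.
3. For each $j$ and each candidate $v$ at $j$, put $h(v)=h+H_{\cdot,V_j}(x^0_{V_j}-v)$. Accept $v$ if every $S\in\mathcal S$ containing $j$ satisfies
$$\chi_S(h(v))\le\omega+\begin{cases}t_S(m),&v_S\ne0,\\ t_S(\infty),&v_S=0.\end{cases}$$
Set $x_j=v_j$ for any accepted $v$, or $x_j=x_j^0$ if there is none.

The initial estimate is computed as follows.

1. Let $\hat s$ be the number of nonzero entries of $\mathrm{Decode}(\{0\},1)$. Set $m=\max(1,2\hat s)$ and $\Lambda=\{0\}$.
2. Compute $x=\mathrm{Decode}(\Lambda,m)$, and call $j$ *free* if $x_j\notin\Lambda$. If no index is free, or if $|\Lambda|>p$, return $\tilde\beta=x$.
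3. Add to $\Lambda$ a number $t$ that maximizes the number of free $j$ with $|x_j-t|\le\nu$. Go to step 2.

The levels always remain at least $1-\nu$ apart, so each index has boundedly many candidates. The minima $\delta(S)$ and $\delta^\circ(S)$, and the test for being a candidate, reduce to boundedly many convex programs of bounded dimension. Once $z$ and $H$ are available, the cost is therefore $O(p^3\log^2p)$ arithmetic operations, with a constant depending on $\kappa$ and $\alpha$.

**Proposition 1.** *Let $p\to\infty$, let $H$ satisfy (2), and let $z\sim N(\beta,\Omega)$ with $0\prec\Omega\preceq\sigma^2H^{-1}$. Let $\hat\sigma$ be nonrandom with $\hat\sigma/\sigma\to1$. If*

$$K(\beta)\le p^\gamma\qquad\text{and}\qquad\operatorname{gap}(\beta)\ge(1+\alpha)\Delta^*(s(\beta)),\tag{6}$$

*then $\|\tilde\beta-\beta\|_\infty\le2\nu\hat\sigma\ell(p)$ with probability tending to one.*

## 3 Oracle Properties

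The quantities $n$, $X$, $\sigma$ and $\beta$ may vary with $p$, while $\kappa$ and $\alpha$ stay fixed. The results hold along every admissible sequence, so they are uniform over designs and coefficients.

**Theorem 1.** *(Oracle properties above the threshold.) Assume (A) and (6), with $p\to\infty$ and $n-p\to\infty$. For any $\lambda\ge3\hat\sigma\ell(p)$, the PACS estimate with weights (3) has the following properties.*

- *Exact identification: $P(\mathcal A_n=\mathcal A\text{ and }\hat\beta=\hat\beta^o)\to1$.*
- *Normality: the total variation distance between the law of $A^*\hat\beta$ and $N(\beta^*,\sigma^2(X_o^TX_o)^{-1})$ tends to zero.*

For the converse, let $\Theta(s,K,\Delta)=\{\beta:s(\beta)\le s,\ K(\beta)\le K,\ \operatorname{gap}(\beta)\ge\Delta\}$.

**Theorem 2.** *(Failure below the threshold.) Assume (A). Let $s\to\infty$ with $s\le p$, let $K\ge2\kappa$ and $r\le s^{\alpha/(20\kappa)}$, and put $\Delta=(1-\alpha)\Delta^*(s)$. Then*

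$$\sup_{\hat{\mathcal A}}\ \inf_{\beta\in\Theta(s,K,\Delta)}P_\beta(\hat{\mathcal A}=\mathcal A)\to0.\tag{7}$$

*The supremum is over all procedures, including those that know $\sigma$, $s$, $K$ and $\Delta$.*

Thus $\Delta^*(s)$ is the exact minimax threshold for the oracle property whenever $s\to\infty$, $2\kappa\le K\le p^{o(1)}$ and $r\le s^{o(1)}$. In this range, neither polynomial running time nor adaptation to $\sigma$, $s$, $K$ and the gap costs anything in the leading constant.

**Remark 1.** Groups of size one may occur alongside groups of size proportional to $p$, and $s=p$ is allowed. No irrepresentability condition, preliminary ordering or sparsity of $G$ is assumed. We do assume normal errors, which the theorem of Sharma, Bondell and Zhang for fixed $p$ does not need.

## 4 Extension to More Predictors Than Observations

Condition (A) requires $p\le n$. For random designs it can be replaced by:

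(B) The rows of $X$ are independent $N(0,\Sigma/n)$ vectors, independent of $\epsilon$, where $\Sigma$ is a known correlation matrix with spectrum in $[1/\kappa,\kappa]$.

Put $H=\Sigma$ in (4). Compute the square-root lasso $\check\beta$ from the first $\lfloor\alpha n/4\rfloor$ observations, with the pivotal penalty of Belloni, Chernozhukov and Wang (2011) at confidence level $1-1/p$. When $s(\beta)\log p=o(n)$, their error bound and the restricted eigenvalue bound of Raskutti, Wainwright and Yu (2010) give, in our scaling,

$$\|\check\beta-\beta\|^2=O_P(\sigma^2s(\beta)\log p)=o_P(n\sigma^2).\tag{8}$$

On the remaining $n_2$ observations $(X_2,\mathbf y_2)$, set

$$\mathbf e=\mathbf y_2-X_2\check\beta,\qquad z=\check\beta+\frac n{n_2}\Sigma^{-1}X_2^T\mathbf e,\qquad\hat\sigma^2=\frac{n\|\mathbf e\|^2}{n_2^2}.$$

This $z$ is the debiased estimate for known covariance (Javanmard and Montanari, 2018). Run the algorithm on these inputs with $\alpha/2$ in place of $\alpha$, and let $\gamma$ be the corresponding constant.

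**Theorem 3.** *Assume (B) and $p\to\infty$.*

1. *If (6) holds and $s(\beta)\log p=o(n)$, both conclusions of Theorem 1 hold for $\lambda\ge3\hat\sigma\ell(p)$. The second holds conditionally on $X$, in probability.*
2. *If $s\to\infty$, $s\le p$, $s\log p=o(n)$ and $K\ge2\kappa$, then (7) holds for $\Delta=(1-\alpha)\Delta^*(s)$.*

## 5 Examples

Write $\Delta_0=\sigma\{\ell(p)+\ell(s)\}$. For an orthogonal design, $\Delta^*(s)=\Delta_0$. This is also the threshold for selection alone (Butucea et al., 2018).

*Autoregressive correlation.* Let $G_{jk}=\rho^{|j-k|}$ with $0\le\rho<1$, and take $\kappa=(1+\rho)/(1-\rho)$. Then $d^TGd$ is the variance of $\sum d_jY_j$ for a stationary Gaussian Markov chain $Y$. For $d\in\mathcal D$ it is at least $1$ if the support is one point, and at least $2(1-\rho)$ if it is two adjacent points. Otherwise, conditioning on the variables strictly between the extreme support points leaves variance at least $2(1-\rho^2)$. Unit vectors and differences of adjacent unit vectors attain the first two bounds. Hence

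$$\Delta^*(s)\sim\Delta_0\big/\sqrt{\min\{1,2(1-\rho)\}}.$$

In particular, correlation up to $1/2$ costs nothing.

*Large correlated clusters.* Let $G$ consist of $s^{o(1)}$ equicorrelated blocks with correlation $\rho\in[0,1)$, and take $\kappa=1/(1-\rho)$. The matrix $H-(1-\rho)I$ is positive semidefinite with trace $o(p)$, so at least half of the $H_{jj}$ equal $1-\rho+o(1)$. Hence $\Delta^*(s)\sim\Delta_0/\sqrt{1-\rho}$. This threshold is exact although $G$ can have eigenvalues of order $p$.

*Proportional dimension.* Let $X$ have independent Gaussian entries and normalized columns, with $p/n\to c<1$. With probability tending to one, the spectrum of $G$ is bounded away from zero and infinity and its off-diagonal entries are uniformly $o(1)$. The vectors that define $\delta_N$ and $\delta_N^\circ$ have at most $\kappa$ nonzero entries, so $\Delta^*(s)\sim\Delta_0$ for all $s\le p$. The OLS standard errors are instead about $\sigma/\sqrt{1-c}$. A guarantee based on uniform accuracy of OLS therefore loses an arbitrarily large factor as $c$ approaches one.

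*Both terms of (4) are needed.* Let $G$ consist of $3\times3$ blocks with $G_{12}=0$ and $G_{13}=G_{23}=\rho$, and choose $\kappa$ so that $H=G$. As $\rho\uparrow1/\sqrt2$, the shortest perturbations approach multiples $t(1,1,-\sqrt2)$. These lie in $\mathcal D$ for $|t|\ge1$, but in $\mathcal D^\circ$ only for $|t|\ge1+\sqrt2$. For fixed $\rho$ near $1/\sqrt2$, the second term of (4) thus dominates when $s=p$, and the first dominates when $s=p^{o(1)}$.

## 6 Discussion

Correlation affects group identification through the number of short, disjointly supported perturbations that the design admits. Formula (4) counts them, and PACS with suitable weights attains the resulting limit.

The constants in Section 2.4 were chosen for the proof. They make $\gamma$ very small and the constant in the running time very large, so practical use would need a separate study. Three theoretical questions remain open. The first is the threshold when the number of groups is a large power of $p$. The second is the threshold when many eigenvalues diverge, where Theorem 1 still applies but need not be sharp. The third is the case $p>n$ with unknown covariance.

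## Appendix

Throughout, $p$ is large, and $C,c>0$ denote constants that depend only on $\kappa$ and $\alpha$.

Lemmas 1–4 use the assumptions of Proposition 1 and the units $\hat\sigma\ell(p)=1$, so that $\sigma\ell(p)\to1$. Write $s=s(\beta)$, $\xi=z-\beta$ and $\zeta=H\xi$. A *class* $\Gamma$ is a maximal set of indices that share one signed value $\beta_\Gamma$, possibly zero. There are $J\le3p^\gamma$ classes, and their values are at least $\operatorname{gap}(\beta)$ apart. Let $\Pi$ be the orthogonal projection that averages within classes, and let $\bar\xi_\Gamma$ be the mean of $\xi$ over $\Gamma$.

**Lemma 1.** *For $1\le m\le3s$, we have $\operatorname{gap}(\beta)\ge\Delta_m+\alpha/3$.*

*Proof.* Each member of $\mathcal S$ meets at most $C$ members. In either ordering, the first $N(S)$ sets therefore include $N'=\lceil N(S)/C\rceil$ disjoint ones. Hence $\delta(S)\ge\delta_{N'}$ and $\delta^\circ(S)\ge\delta^\circ_{N'}$. Also $\ell(N(S))\le\ell(N')+O(1)$ and $\ell(N(S)\wedge m)\le\ell(N'\wedge s)+O(1)$. Since $\Delta^*(s)\ge1-o(1)$, comparing (4) with (5) gives $\Delta_m\le(1+\alpha/2+o(1))\Delta^*(s)$. Now use (6). □

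**Lemma 2.** *With probability tending to one, all of the following hold.*

*(a) $\|\xi\|_\infty\le2\sqrt\kappa$. Each of the sets $V_j$ and $\{k:H^+_{jk}\neq0\}$ contains at most $L$ indices with $|\xi_k|>1/3$.*

*(b) $\|H^-\phi(\xi)\|_\infty\le\eta$ and $\|H\Pi\xi\|_\infty\le\eta$.*

*(c) Every class has $|\bar\xi_\Gamma|\le\nu$, and the number $n_\Gamma$ of its members with $|\xi_k|>\nu$ is at most $p^{-2\gamma}|\Gamma|$. Moreover, $\|\Pi\phi(\xi)\|^2+p^{-2\gamma}\|\Pi\xi\|^2\le p^{-\gamma/2}$.*

*(d) Every $S\in\mathcal S$ has $\chi_S(\zeta)\le t_S(\infty)+\omega/2$. If $S$ meets the support of $\beta$, then $\chi_S(\zeta)\le t_S(s)+\omega/2$. The union $Z$ of the sets $S$ that meet the support and have $\chi_S(\zeta)>\omega/2$ satisfies $|Z|\le p^{-2\gamma}s$.*

*Proof.* We have $\Omega\preceq\tau^2I$ with $\tau^2=\kappa/\log p$. For any index set $U$, apply the Gaussian tail bound to each of the $2^{|U|}$ signed sums of the entries of $\xi_U$. This gives

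$$P(|\xi_k|>a\text{ for all }k\in U)\le q(a)^{|U|},\qquad q(a)=2p^{-a^2/(2\kappa)}.\tag{9}$$

(a) The $2p$ sets have bounded size, and both $p\,q(2\sqrt\kappa)$ and $p\,q(1/3)^{L+1}$ tend to zero.

(b) Let $(a_k)$ be a row of $H^-$ and let $f=\sum a_k\phi(\xi_k)$. Since $\phi$ is odd, $Ef=0$. The Maurey–Pisier inequality (Pisier, 1986) states that a centered Lipschitz function $f$ of a standard Gaussian vector satisfies $Ee^{tf}\le E\exp(\pi^2t^2\|\nabla f\|^2/8)$. Take $t=\pm2\log p/\eta$ and $\mu=2t^2\tau^2=8\kappa\log p/\eta^2$. Expanding the product below and using (9),

$$Ee^{tf}\le E\prod_k\Big[1+(e^{\mu a_k^2}-1)1\{|\xi_k|>\eta\}\Big]\le\prod_k\big[1+q(\eta)(e^{\mu a_k^2}-1)\big]\le\exp\{q(\eta)\mu\kappa e^{\mu\theta_1^2}\}.$$

The last expression tends to one because $\mu\theta_1^2=2\eta^2\log p/(9\kappa)$. Hence $P(|f|>\eta)\le3p^{-2}$, and a union bound gives the first claim.

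Next, $(H\Pi\xi)_j$ is centered Gaussian with variance at most $\tau^2v_j$, where $v_j=(H\Pi H)_{jj}\le\kappa$ and $\sum v_j\le\kappa^2J$. At most $\kappa^2J\log p$ indices have $v_j>1/\log p$. The second claim therefore fails with probability at most

$$2p\exp\{-\eta^2\log^2p/(2\kappa)\}+2\kappa^2J(\log p)\,p^{-\eta^2/(2\kappa^2)}\to0.$$

(c) By the Gaussian tail bound and Markov's inequality, the first sentence fails with probability at most $Jq(\nu)(1+p^{2\gamma})\to0$. Oddness of $\phi$ and the Gaussian Poincaré inequality give $E\{\sum_{k\in\Gamma}\phi(\xi_k)\}^2\le\tau^2|\Gamma|q(\eta)$, so $E\|\Pi\phi(\xi)\|^2\le J\tau^2q(\eta)$. Also $E\|\Pi\xi\|^2\le J\tau^2$. Markov's inequality gives the remaining claim.

(d) The variable $\chi_S(\zeta)$ is the norm of a centered Gaussian vector of dimension at most $2L$ with covariance at most $\sigma^2I$. It exceeds $\sigma(\sqrt{2L}+t)$ with probability at most $e^{-t^2/2}$. Uniformly in $1\le N\le|\mathcal S|\le Cp$, it follows that

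$$P\{\chi_S(\zeta)>\ell(N)/\ell(p)+\omega/2\}\le N^{-1}p^{-\omega^2/9}.$$

For the first claim take $N=N(S)$, noting that each value occurs at most twice. For the second also take $N=s$, noting that at most $Cs$ sets meet the support. For the third take $N=1$ and use Markov's inequality. □

From now on we work on the event of Lemma 2. The rest of the proof of Proposition 1 is deterministic, so the reuse of the data across sweeps causes no difficulty.

**Lemma 3.** *Suppose that $|x_k-\beta_k|\le2\nu$ for all $k$ outside a set $\mathcal E$, and compute $b$ as in step 1 of a sweep. Then $e=\psi(z-b)-\psi(\xi)+\Pi\xi$ satisfies*

$$\|e\|^2\le40\eta^2|\mathcal E|+Cp^{-\gamma/2}.$$

*Proof.* Fix a class $\Gamma$. Let $m_\Gamma$ count the $k\in\mathcal E$ for which $k\in\Gamma$ or $|x_k-\beta_\Gamma|\le6\nu$, so that $\sum_\Gamma m_\Gamma\le2|\mathcal E|$. Put $\bar z=\beta_\Gamma+\bar\xi_\Gamma$ and $\Psi_\Gamma(t)=\sum_{k\in\Gamma}\psi(z_k-t)$. Since $6\nu\le\eta$, Lemma 2(c) shows that $\Psi_\Gamma$ has slope at most $-|\Gamma|/2$ on $|t-\beta_\Gamma|\le5\nu$. The number $a_\Gamma=|\Psi_\Gamma(\bar z)|$ satisfies

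$$a_\Gamma=\Big|\sum_{k\in\Gamma}\phi(\xi_k-\bar\xi_\Gamma)\Big|\le\Big|\sum_{k\in\Gamma}\phi(\xi_k)\Big|+n_\Gamma|\bar\xi_\Gamma|.$$

Hence $\sum_\Gamma a_\Gamma^2/|\Gamma|\le2p^{-\gamma/2}$, again by Lemma 2(c).

Let $j\in\Gamma\setminus\mathcal E$. The sets $I_j$ and $\Gamma$ differ in at most $m_\Gamma$ indices. The interval defining $b_j$ contains $\bar z$ and lies within $5\nu$ of $\beta_\Gamma$. Optimality gives $(b_j-\bar z)\sum_{k\in I_j}\psi(z_k-b_j)\ge0$, and therefore

$$\tfrac12|\Gamma|(b_j-\bar z)^2\le\{\Psi_\Gamma(\bar z)-\Psi_\Gamma(b_j)\}(b_j-\bar z)\le(a_\Gamma+\eta m_\Gamma)|b_j-\bar z|.$$

Use this bound if $m_\Gamma\le|\Gamma|$, and use $|b_j-\bar z|\le6\nu\le\eta$ otherwise. In both cases,

$$\sum_{j\in\Gamma\setminus\mathcal E}(b_j-\bar z)^2\le8\eta^2m_\Gamma+8a_\Gamma^2/|\Gamma|.$$

For every $j\in\Gamma$ we can write

$$e_j=\{\psi(z_j-b_j)-\psi(z_j-\bar z)\}+\{\phi(\xi_j)-\phi(\xi_j-\bar\xi_\Gamma)\}.$$

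The first term is at most $|b_j-\bar z|$ in magnitude, and it is also at most $2\eta$. Its squares, summed over all indices, total at most $20\eta^2|\mathcal E|+16p^{-\gamma/2}$. The squares of the second term total at most $\sum_\Gamma n_\Gamma\bar\xi_\Gamma^2\le p^{-\gamma/2}$. □

Call $\Lambda\ni0$ *valid* if its nonzero elements lie within $2\nu$ of distinct nonzero class values. For valid $\Lambda$ and $m\le3s$, Lemma 1 shows that the points of each $\Lambda_j$ are at least $\Delta_m$ apart. Let $T$ be the union of the classes whose values are farther than $2\nu$ from $\Lambda$. Let $F=\{k\in T:|\xi_k|>\nu\}$, so that $|F|\le p^{-2\gamma}|T|$.

Define a target $x^*$ as follows. For $k\notin T$, let $x_k^*$ be the point of $\Lambda$ within $2\nu$ of $\beta_k$. For $k\in T$, let $x_k^*=x^0_k$. If $k\in T\setminus F$, then $\operatorname{dist}(z_k,\Lambda)\ge\operatorname{gap}(\beta)-3\nu\ge\Delta_m$, so $x_k^*=z_k$. Thus for every $k\notin F$ we have $|x_k^*-\beta_k|\le2\nu$, and $x_k^*=0$ exactly when $\beta_k=0$.

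**Lemma 4.** *Let $\Lambda$ be valid and $1\le m\le3s$. For $x=\mathrm{Decode}(\Lambda,m)$, the set $\mathcal E=F\cup\{j:x_j\ne x_j^*\}$ satisfies*

$$|\mathcal E|\le Cp^{-2\gamma}\big(|T|+s\,1\{m<s\}\big)+Cp^{-\gamma/2}.$$

*Proof.* Consider one sweep. Let $\mathcal E$ and $\mathcal E'$ be the error sets before and after it, and take $e$ from Lemma 3.

Put $u=x^0-x^*$. If $u_k\ne0$, then $k\notin T$ and $|z_k-x_k^*|\ge\Delta_m/2$, so $|\xi_k|>1/3$. In that case also $|u_k|\le2|z_k-x_k^*|\le R$. Define $g$ by $\phi(z-x^0)=\phi(\xi)-u+g$. Since $z-x^0=\xi-u+(\beta-x^*)$, we have

$$|g_k|\le2\nu+2\eta\,1\{u_k\ne0\}\qquad(k\notin F).$$

Substituting into step 2 of the sweep gives

$$h=\zeta-H^+u-H^-\phi(\xi)-H\Pi\xi+H^+g+He.\tag{10}$$

Call $k$ *spoiled* if $|(He)_k|>\theta$, or if $H^+_{kl}\ne0$ for some $l\in F$. Every member of $F$ is spoiled. Fix $j$ such that $V_j$ contains no spoiled index, and such that $j\notin Z$ if $m<s$. We show that $j\notin\mathcal E'$.

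*The target is accepted.* By Lemmas 1 and 2(a), $v^*=x^*_{V_j}$ is a candidate at $j$. Let $j,k\in S\in\mathcal S$. All neighbors of $k$ lie in $V_j$. Write $u^V$ for $u$ set to zero outside $V_j$. Lemma 2(a) gives

$$|(Hu^V-H^+u)_k|\le|(H^-u^V)_k|+|(H^+(u-u^V))_k|\le2LR\theta,$$

because each of the two sums has at most $L$ nonzero terms, whose matrix entries are at most $\theta$ in magnitude. The absolute row sums of $H^+$ are at most $\kappa/\theta_1$, and its entries are at most one in magnitude. Since $k$ is not spoiled,

$$|(H^+g)_k|\le2\nu\kappa/\theta_1+2L\eta=\theta+2L\eta.$$

Combining these bounds with (10), Lemma 2(b) and $(2L+2)\eta\le\theta$ gives $|h(v^*)_k-\zeta_k|\le(2LR+3)\theta$. Therefore

$$\chi_S(h(v^*)-\zeta)\le\sqrt{2L\kappa}\,(2LR+3)\theta\le\omega/2.$$

If $v_S^*\neq0$, then $S$ meets the support of $\beta$. Lemma 2(d) now shows that $v^*$ is accepted.

*Accepted candidates agree at $j$.* Suppose that $v$ and $v'$ are accepted and $v_j\ne v_j'$. Extend $d=v-v'$ by zeros. It has at most $2L$ nonzero entries, each at least $\Delta_m$ in magnitude, and $\|d\|_1\le2LR$. Let $S\in\mathcal S$ be the connected component of its support that contains $j$, and let $d^S$ be $d$ set to zero outside $S$. No edge joins $S$ to the rest of the support, so

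$$(d^S)^THd\ge\|d^S\|_H^2-\theta\|d^S\|_1\|d-d^S\|_1\ge\|d^S\|_H^2-\theta L^2R^2.$$

We also have $Hd=h(v')-h(v)$ and $\|d^S\|_H\ge\kappa^{-1/2}$. The Cauchy–Schwarz inequality gives

$$\|d^S\|_H\le\chi_S(h(v))+\chi_S(h(v'))+\omega.\tag{11}$$

If $v_S$ and $v'_S$ are both nonzero, the right side of (11) is at most $2t_S(m)+3\omega$. By (5) and $\delta(S)\ge\kappa^{-1/2}$, the left side is at least $\Delta_m\delta(S)\ge2t_S(m)+5\omega$. This is a contradiction.

Otherwise exactly one of them is zero, and the right side is at most $t_S(\infty)+t_S(m)+3\omega$. By the definition of a candidate, $d^S$ is then within $2\nu$ in maximum norm of a vector with support $S$ and gap at least $\Delta_m$. The left side is thus at least

$$\Delta_m\delta^\circ(S)-2\nu\sqrt{2L\kappa}\ge t_S(\infty)+t_S(m)+4\omega,$$

again a contradiction. The sweep therefore sets $x_j=x_j^*$.

*Contraction.* At most $\kappa^2\|e\|^2/\theta^2+\kappa|F|/\theta_1^2$ indices are spoiled, and each lies in at most $D$ balls. Since $40D\kappa^2\eta^2/\theta^2=40/81$, Lemma 3 gives

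$$|\mathcal E'|\le\tfrac12|\mathcal E|+C|F|+|Z|\,1\{m<s\}+Cp^{-\gamma/2}.$$

Initially $|\mathcal E|\le p$. Iterating $\lceil2\log_2p\rceil$ times proves the lemma. □

*Proof of Proposition 1.* The set $\{0\}$ is valid, and for it $T$ is the support of $\beta$. By Lemma 4, $\hat s$ differs from the size of the support by less than $s/2$. Hence $s\le m\le3s$.

Suppose that $\Lambda$ is valid and $T\ne\emptyset$. The largest class $\Gamma\subset T$ has $|\Gamma|\ge|T|/(3p^\gamma)$, so Lemma 4 gives $|\mathcal E|<|\Gamma|/2$. Every $k\in\Gamma\setminus\mathcal E$ is free and has $|x_k-\beta_\Gamma|\le\nu$. The algorithm therefore continues, and its chosen window contains more than $|\mathcal E|$ free indices. One of them, say $k$, lies outside $\mathcal E$. Then $k\in T\setminus F$ and $x_k=z_k$, so the new level is within $2\nu$ of $\beta_k$. The enlarged set is valid, and $T$ loses one class.

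After at most $J$ additions, $T$ is empty. Lemma 4 then gives $|\mathcal E|<1$, so no index is free and $\tilde\beta=x^*$. □

*Proof of Theorem 1.* The OLS estimate has covariance $\sigma^2G^{-1}\preceq\sigma^2H^{-1}$. It is independent of $\hat\sigma$, and $\hat\sigma/\sigma\to1$ in probability, so Proposition 1 applies conditionally on $\hat\sigma$. Every nonzero number among $\beta_j$ and $\beta_k\pm\beta_j$ has magnitude at least $\operatorname{gap}(\beta)\ge(1+\alpha)\sigma\ell(p)$. With probability tending to one, the weights (3) are therefore the indicators of the true zeros and ties.

Let $\mathcal M$ be the subspace defined by these zeros and ties, and let $\bar b$ be the orthogonal projection of $b$ onto it. For real numbers $a_1,\dots,a_g$ with mean $\bar a$, we have $\sum_j|a_j-\bar a|\le\sum_{j<k}|a_j-a_k|$. Apply this to the sign-adjusted entries of $b$ in each nonzero group, and use the terms $|b_j|$ for the null predictors. It follows that the expression in braces in (1) is at least $\|b-\bar b\|_1$. It vanishes on $\mathcal M$.

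The oracle residual $\mathbf e^o=\mathbf y-X\hat\beta^o$ is orthogonal to $X\mathcal M$. The objective at $b$ thus exceeds its value at $\hat\beta^o$ by at least

$$\|X(b-\hat\beta^o)\|^2+\big(\lambda-2\|X^T\mathbf e^o\|_\infty\big)\|b-\bar b\|_1.$$

The entries of $X^T\mathbf e^o$ are centered Gaussian with variance at most $\sigma^2$. With probability tending to one, $2\|X^T\mathbf e^o\|_\infty\le2\sqrt2\,\sigma\ell(p)<\lambda$. Since $X_o$ has full column rank, $\hat\beta^o$ is then the unique minimizer. Finally, $A^*\hat\beta^o$ has exactly the stated normal law. That law is nondegenerate, so $\hat\beta^o$ almost surely has no additional zeros or ties. □

*Proof of Theorem 2.* Take $\sigma=1$.

*A finite family of coefficients.* Let $N$ attain the maximum in (4). If the first term attains it, put $\delta=\delta_N^\circ$ and call this case I. Otherwise put $\delta=\delta_N$ and call it case II. In case II we may assume $N\le s$, because $\delta_N$ is nondecreasing. In both cases

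$$\Delta\delta=(1-\alpha)\{\ell(N)+\ell(N\wedge s)\},\qquad N\ge p^{1/(4\kappa)},$$

where the inequality follows from $\Delta^*(s)\ge\ell(p)$ and $\delta\ge\kappa^{-1/2}$.

Choose $N$ disjointly supported vectors $d_i$ with $\|d_i\|_H\le\delta$, from $\mathcal D^\circ$ in case I and from $\mathcal D$ in case II. Each has $\|d_i\|^2\le\kappa$ and hence at most $\kappa$ nonzero entries. Fix a small constant $\varepsilon>0$. By compactness, for a fixed positive fraction of these vectors, the lists of nonzero entries have equal length and lie within Euclidean distance $\varepsilon$ of one such list $(g_1,\dots,g_q)$. Keep these vectors and replace each list by this common one. They remain in $\mathcal D^\circ$ or $\mathcal D$, and now $\|d_i\|_H\le(1+\kappa\varepsilon)\delta$.

We next use the paving theorem (Marcus, Spielman and Srivastava, 2015). It states that for every $\varepsilon'>0$, the indices of any symmetric matrix with zero diagonal can be partitioned into a number of sets depending only on $\varepsilon'$, so that each corresponding principal submatrix has at most $\varepsilon'$ times the operator norm of the matrix. The off-diagonal part of $(d_i^THd_k)$ has norm at most $\kappa^2$. After keeping another fixed fraction of the vectors, we may assume that its norm is at most $\varepsilon$. In case II, discard further vectors if necessary so that at most $s/\kappa$ remain.

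Let the remaining vectors be the columns of $B$, and let $N'\ge cN$ be their number. Put $M=\lfloor\min(N'/3,s/\kappa)\rfloor$. Then $M\ge c(N\wedge s)\ge cs^{1/(4\kappa)}$, which tends to infinity. Multiplying an argument of $\ell$ by a constant changes its value by $O(1)$. For small enough $\varepsilon$, therefore,

$$\Delta^2B^THB\preceq a^2I,\qquad a=(1-\alpha/2)\{\ell(N')+\ell(M)\}.\tag{12}$$

For each $M$-element set $\mathcal I\subset\{1,\dots,N'\}$, put $\beta(\mathcal I)=\beta^0+\Delta B1_{\mathcal I}$. In case I take $\beta^0=0$. In case II let $\beta^0$ equal $l(2\sqrt\kappa+1)\Delta$ at the $l$th support point of each $d_i$, and zero elsewhere. Using $d_i\in\mathcal D^\circ$ in case I and $1\le|g_l|\le\sqrt\kappa$ in case II, we see that every $\beta(\mathcal I)$ lies in $\Theta(s,K,\Delta)$.

The structure of $\beta(\mathcal I)$ determines $\mathcal I$. In case I it does so through the support. In case II, the first support points of the $d_i$ split into two tied groups, and $\mathcal I$ is the smaller one. It suffices to show that a uniformly random $\mathcal I$ is recovered with probability tending to zero.

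*Reduction to independent observations.* A sufficient statistic for $\mathcal I$ has law $N(1_{\mathcal I},(\Delta^2B^TGB)^{-1})$. Write $\Delta^2B^T(G-H)B=Q^TQ$, where $Q$ has $r$ rows. Consider instead the observations

$$U\sim N(a1_{\mathcal I},I_{N'}),\qquad W\sim N(Q1_{\mathcal I},I_r),$$

independent given $\mathcal I$. By (12), the least squares estimate of $1_{\mathcal I}$ from $(U,W)$ has covariance at most $(\Delta^2B^TGB)^{-1}$. Adding independent Gaussian noise to it reproduces the sufficient statistic. We may therefore assume that $(U,W)$ is observed.

*The posterior given $U$ is diffuse.* Put $t=(1-\alpha/2)\ell(N')$, so that $a-t=(1-\alpha/2)\ell(M)$. The number of $i\notin\mathcal I$ with $U_i\ge t$ is binomial with mean at least $(N')^{3\alpha/4-o(1)}$. The number of $i\in\mathcal I$ with $U_i\le t$ is binomial with mean at least $M^{3\alpha/4-o(1)}$. With probability tending to one, these counts are at least $(N')^{\alpha/2}$ and $k=\lceil M^{\alpha/4}\rceil$, respectively.

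Exchanging $k$ fixed indices of the second kind for any $k$ indices of the first kind does not lower the likelihood of $U$. There are at least $((N')^{\alpha/2}/k)^k\ge p^{ck}$ such exchanges. The posterior probability of the true set thus satisfies $P\{\pi(\mathcal I\mid U)>p^{-ck}\}\to0$.

*The factors add too little information.* This step uses the idea of maximal leakage (Issa, Wagner and Kamath, 2020). Since $\|G\|\le p$, we have $\|Q1_{\mathcal I}\|^2\le\Delta^2\kappa p^2\le p^4$. Maximizing one coordinate at a time shows that the densities $f_{\mathcal I}$ of $W$ satisfy $\int\max_{\mathcal I}f_{\mathcal I}\le(1+p^2)^r\le p^{3r}$. For any rule $\hat{\mathcal I}=\hat{\mathcal I}(U,w)$,

$$P\{\hat{\mathcal I}=\mathcal I,\ \pi(\mathcal I\mid U)\le p^{-ck}\}=E\int\pi(\hat{\mathcal I}\mid U)\,1\{\pi(\hat{\mathcal I}\mid U)\le p^{-ck}\}\,f_{\hat{\mathcal I}}(w)\,dw\le p^{3r-ck}.$$

This tends to zero because $k\ge cs^{\alpha/(16\kappa)}$ and $r\le s^{\alpha/(20\kappa)}$. Randomized rules are covered by conditioning on their randomization. □

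*Proof of Theorem 3.* For part 1, put $u=\beta-\check\beta$ and $v=\sigma^2+u^T\Sigma u/n$. By (8), $v/\sigma^2\to1$ in probability. Given the first subsample, the entries of $\mathbf e$ are independent $N(0,v)$. Condition also on $\mathbf e$, and apply Gaussian conditioning to each row of $X_2$. This gives

$$z-\beta\sim N\left(\Big(\frac{\|\mathbf e\|^2}{n_2v}-1\Big)u,\ \ \hat\sigma^2\Big(\Sigma^{-1}-\frac{uu^T}{nv}\Big)\right).$$

The covariance is at most $\hat\sigma^2H^{-1}$, and with probability tending to one it is at least $\hat\sigma^2I/(2\kappa)$. The mean has norm $O_P(\|u\|/\sqrt n)=o_P(\sigma)$. Replacing it by zero thus changes the law by $o_P(1)$ in total variation.

We have $\hat\sigma/\sigma\to(1-\alpha/4)^{-1/2}<1+\alpha/4$ in probability, and $(1+\alpha/4)(1+\alpha/2)\le1+\alpha$. Proposition 1 therefore applies with noise level $\hat\sigma$ and tolerance $\alpha/2$, and the weights are correct with probability tending to one. The rest of the proof of Theorem 1 applies given $X$, because the column norms tend to one uniformly and $X_o$ almost surely has full column rank.

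For part 2, take $\sigma=1$ and construct the family $\beta(\mathcal I)$ as above with $H=\Sigma$. Before fixing $N'$ and $M$, keep a further fixed fraction of the vectors so that all the numbers $\Delta\|d_i\|_H$ lie in one interval $[a_0,(1+\varepsilon)a_0]$. By (12), $a_0\le a$. Exchanging $i\in\mathcal I$ for $k\notin\mathcal I$ changes the log likelihood by

$$\Delta\epsilon^TX(d_k-d_i)-\tfrac12\Delta^2\|X(d_k-d_i)\|^2.\tag{13}$$

In what follows, $C$ does not depend on $\varepsilon$. Since $\log p=o(n)$, the entries of $G-\Sigma$ tend to zero uniformly in probability. With probability tending to one, the subtracted term in (13) is thus at most $(1+C\varepsilon)a_0^2$ for every exchange.

Given $\epsilon$, the variables $\Delta\epsilon^TXd_i$ are centered Gaussian, with standard deviations at least $(1-o_P(1))a_0$ and correlations at most $\kappa\varepsilon$. Slepian's inequality compares their standardized versions with an equicorrelated Gaussian vector. Apply it to their maximum outside $\mathcal I$ and to their minimum inside $\mathcal I$. With probability tending to one, some exchange makes the first term in (13) at least

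$$(1-C\varepsilon)\,a_0\{\ell(N')+\ell(M)\}\ge\frac{1-C\varepsilon}{1-\alpha/2}\,a_0^2.$$

For small $\varepsilon$, (13) is then positive, so the true set does not maximize the likelihood. Maximum likelihood is the Bayes rule under the uniform prior. Every rule therefore has average success probability tending to zero. □
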